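# Estimation of genewise variance when the intensity is latent and the noise law is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of an expression measurement is usually modelled as a function of the intensity of the gene. In practice the intensity is observed with an error whose size varies across genes, replications are correlated, and the noise distribution is unknown. We study an extension of the Neyman–Scott model with all of these features. We show that two replications with an arbitrary joint noise law, together with a third for which only the conditional mean and variance are specified, determine the joint distribution of the genewise means and variances. The proof is constructive. From $N$ genes it gives root-$N$ estimators of polynomial variance functions, and an estimator with rate $(\log\log N/\log N)^s$ for variance functions of smoothness $s$. This rate is minimax, and no fixed number of replications with known normal errors improves it. With only two replications, consistent estimation is impossible: an increasing and a decreasing variance function can generate the same data. Identification extends to heavy tails, and to every linear design with two residual degrees of freedom.

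## 1. Introduction

An expression experiment measures thousands of genes, each only a few times. The sample variance of one gene is then too unstable to support a powerful test, and information must be pooled across genes. The usual device is a curve relating variance to intensity.

For two-color arrays, with log-ratios $Y_{gi}$ and log-intensities $X_{gi}$, Fan, Feng and Niu (2010) proposed the model

$$Y_{gi}=\alpha_g+\sigma(X_{gi})\varepsilon_{gi},\qquad g=1,\dots,N,\quad i=1,\dots,I. \tag{1}$$

As in Neyman and Scott (1948), every gene brings its own nuisance parameter. For equicorrelated normal errors, they estimated $\sigma(\cdot)$ by smoothing synthetic data. Model (1) was offered as an alternative to

$$Y_{gi}=\alpha_g+\sigma(\alpha_g)\varepsilon_{gi}, \tag{2}$$

which Carroll and Wang (2008) and Wang, Ma and Carroll (2009) had used for one-color arrays. Two of the objections raised against (2) were statistical: errors-in-variables methods converge slowly, and they are sensitive to the distribution and independence of the errors.

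However, $X_{gi}$ is computed from the same two noisy channels as $Y_{gi}$. Fan, Feng and Niu close by suggesting that (1) be extended to allow for measurement error and for other correlation structures. If $\xi_g$ is the true intensity, the first extension leads to

$$X_{gi}=\xi_g+\tau_g u_{gi},\qquad Y_{gi}=\alpha_g+\sigma(\xi_g)\varepsilon_{gi}, \tag{3}$$

and both objections return. We ask whether they reflect the available methods or the problem itself.

Models (2) and (3) are the cases $d=1$ and $d=2$ of

$$W_{gi}=\alpha_g+\sigma_g\varepsilon_{gi}\in\mathbb R^d, \tag{4}$$

where $\alpha_g\in\mathbb R^d$, $\sigma_g\in(0,\infty)^d$, and the product is taken coordinatewise. We impose no relation between $\alpha_g$ and $\sigma_g$, and we leave the error law unknown. Identifiability is then in doubt. Skewed errors correlate the sample mean with the sample variance, and so imitate a trend. Heavy-tailed errors disperse the sample variances, and so imitate heterogeneity.

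When $\sigma_g$ is constant, the lemma of Kotlarski (1967) recovers the laws of the mean and of the errors from two independent replications; see also Li and Vuong (1998), Hall and Yao (2003) and Evdokimov and White (2012). Arellano and Bonhomme (2012) treat random coefficients. Botosaru and Sasaki (2018) and Almuzara (2020) study heteroscedasticity in dynamic earnings panels. Classical results recover an error law up to location and scale from the studentized residuals of six or more observations [Prokhorov (1965)]. For normal errors, Nandy, Ling and Ignatiadis (2026) fit the joint law of intensity and variance by nonparametric maximum likelihood.

The closest work is that of Hu and Schennach (2008). Sarkar et al. (2018) apply it to (4) when $\sigma_g$ is a function of $\alpha_g$. That approach needs three conditionally independent measurements and a completeness condition on the unknown conditional densities, and it does not give the optimal rate for the variance function. In (4), moreover, the latent vector has twice as many coordinates as a measurement.

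Our results are as follows.

1. Three replications identify the joint law of $(\alpha_g,\sigma_g)$, even when two of them are arbitrarily dependent. No completeness, symmetry or density assumption is needed (Theorem 1).
2. The minimax rate for the variance function is $(\log\log N/\log N)^s$. It is the same for three replications with unknown, correlated noise as for any fixed number with known normal noise (Theorems 3 and 4).
3. With two replications the variance function is not identified, even for i.i.d. errors (Theorem 5).

Thus slow convergence belongs to the problem, whereas dependence on the noise law can be removed as soon as there is a third replication.

Section 2 constructs the estimators. Section 3 gives the lower bounds, Section 4 gives three applications, and Section 5 is a summary. The regularity conditions and the proofs of the theorems are in the Appendix.

## 2. Nonparametric estimators with an unknown noise law

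Genes are independent, and the pairs $(\alpha_g,\sigma_g)$ may be random or fixed. Symbols without the subscript $g$ refer to a gene chosen at random. The law of $(\alpha,\sigma)$ is denoted by $\mu$; for fixed parameters it is their empirical distribution. Superscripts in parentheses denote coordinates. Let $\xi=\alpha^{(1)}$ have law $G$, and define the variance function

$$v(x)=\mathrm E\big[(\sigma^{(d)})^2\mid \xi=x\big].$$

In (2) and (3), $v(x)=\sigma^2(x)$. We make two assumptions on the errors.

**(A1)** The pair $(\varepsilon_{g1},\varepsilon_{g2})$ is independent of $(\alpha_g,\sigma_g)$ and has the same law for all $g$. With positive probability, $\varepsilon_{g1}$ and $\varepsilon_{g2}$ differ in every coordinate.

**(A2)** Given $(\alpha_g,\sigma_g,\varepsilon_{g1},\varepsilon_{g2})$, each coordinate of $\varepsilon_{g3}$ has mean zero and variance one.

A typical case is a pair of duplicate spots on one array and a single spot on an independent array. The shape of the third error may change from gene to gene. Further replications are not used.

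### 2.1. Synthetic data from correlated replications

Put $S=|W_1-W_2|$ and $\zeta=|\varepsilon_1-\varepsilon_2|$, coordinatewise, so that $S=\sigma\zeta$. We use multi-indices $j,k,r\in\{0,1,\dots\}^d$, with the usual meanings of $x^j$, $|j|$, $\binom jr$ and $r\le j$. Let $e_l$ be the $l$th unit vector. For $j\ne0$, let $l(j)$ be the position of its first nonzero entry. Define

$$H_{j,k}=\sum_{r\le j}\binom jr c_{r,k}\,W_1^{\,j-r}S^{2k+r},\qquad c_{0,k}=1. \tag{5}$$

Whatever the noise law, some choice of coefficients makes $H_{j,k}$ unbiased for a multiple of $\alpha^j\sigma^{2k}$. The third replication tells us which choice this is.

**Lemma 1.** *Assume (A1), (A2), and that $\alpha$, $\sigma$ and the errors have moments of all orders. There are constants $c_{r,k}$ such that*

$$\mathrm E[H_{j,k}\mid\alpha,\sigma]=\alpha^j\sigma^{2k}\,\mathrm E\zeta^{2k}\qquad\text{for all }j,k. \tag{6}$$

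*For each $k$, they are the unique solution with $c_{0,k}=1$ of the triangular linear system*

$$\mathrm E\big[H_{j,k}-W_3^{(l)}H_{j-e_l,k}\big]=0,\qquad j\neq0,\quad l=l(j). \tag{7}$$

For example, let $d=1$ and let $\varepsilon_1,\varepsilon_2$ be standardized with correlation $\rho$. Then $H_{2,0}=W_1^2-S^2/\{2(1-\rho)\}$. The correction for correlation is thus the first in a sequence of corrections, and (7) computes all of them from observable moments.

Hausman et al. (1991) used a moment recursion of this kind for homoscedastic errors. A held-out replication also serves as an unbiased response in Ignatiadis et al. (2023). The new ingredient here is the use of all powers of $S$, including the odd ones. These keep the system triangular when the scale is latent.

Write $M_{j,k}=\mathrm E[\alpha^j\sigma^{2k}]$. Call a random vector $V$ *light-tailed* if $\mathrm Ee^{c\|V\|}<\infty$ for some $c>0$.

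**Theorem 1.** *Under the assumptions of Lemma 1, $M_{0,0}=1$ and*

$$M_{j,k}=M_{0,k}\frac{\mathrm EH_{j,k}}{\mathrm ES^{2k}},\qquad
M_{0,k+e_l}=M_{0,k}\frac{\mathrm E\big[(W_3^{(l)})^2S^{2k}-H_{2e_l,k}\big]}{\mathrm ES^{2k}}. \tag{8}$$

*If $(\alpha,\sigma)$ is light-tailed, the law of $(W_1,W_2,W_3)$ therefore determines $\mu$. If in addition $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ is light-tailed and independent of $(\alpha,\sigma)$, its law is also determined.*

### 2.2. Heavy tails

The inverse-gamma prior of Smyth (2004) has only finitely many moments, as do Student errors. For independent errors, complex powers of $S$ cover these cases.

**Theorem 2.** *Let $d=1$, and let $(\alpha,\sigma),\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent. Suppose the errors have mean zero and variance one, $\alpha$ is light-tailed, and $\mathrm E\sigma^2<\infty$. Within each of the following classes, the law of $(W_1,W_2,W_3)$ determines $\mu$ and the three error laws:*

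*(a) the errors are light-tailed;*

*(b) $\sigma$ is light-tailed, and the characteristic functions of the errors have no real zeros;*

*(c) $1/\sigma$ is light-tailed, and the characteristic functions of the errors have no real zeros.*

Theorems 1 and 2 are analogues of Kotlarski's lemma with the translation group replaced by the location–scale group.

### 2.3. The estimators

Let $\Theta=[-K,K]^d\times[1/K,K]^d$, where $K$ is the constant in the regularity conditions. Fix an integer $n\ge2$.

*Step 1.* For $|j|,|k|\le n$, solve (7) with expectations replaced by averages over genes.

*Step 2.* Compute $\hat M_{j,k}$ from (8), using averages and the coefficients from Step 1. Here $\hat M_{0,k}$ is obtained from $\hat M_{0,k-e_{l(k)}}$, and a ratio with zero denominator is set to zero.

*Step 3.* Let $\hat\mu$ be a probability measure on $\Theta$ that minimizes

$$\max_{|j|,|k|\le n}\Big|\int a^jb^{2k}\,\hat\mu(da,db)-\hat M_{j,k}\Big|.$$

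*Step 4.* Among polynomials $p$ of degree at most $n/2$ with $|p|\le2K$ on $[-K,K]$, let $\hat v$ minimize

$$R(p,\hat\mu)=\int\big\{(b^{(d)})^2-p(a^{(1)})\big\}^2\,\hat\mu(da,db).$$

Steps 3 and 4 are convex problems over compact sets, and we take measurable minimizers. Step 3 follows the denoised method of moments of Wu and Yang (2020).

### 2.4. Asymptotic properties

Let $\delta_N=\log\log N/\log N$, and let $D_1$ denote the Wasserstein distance of order one.

**Theorem 3.** *(a) There is $\gamma>0$, depending only on $K$ and $d$, for which the choice $n=\lfloor\gamma/\delta_N\rfloor$ has the following property. For all large $N$, under (A1), (A2) and Conditions 1–3 of the Appendix,*

$$\mathrm E\,D_1(\hat\mu,\mu)\le C\delta_N .$$

*If Condition 4 also holds, then*

$$\mathrm E\int(\hat v-v)^2\,dG\le C\delta_N^{2s}.$$

*The constant $C$ and the threshold on $N$ depend only on $K$, $d$ and $s$.*

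*(b) Suppose the genes are i.i.d. and the assumptions of Lemma 1 hold. Then any fixed finite collection of the variables $\sqrt N(\hat M_{j,k}-M_{j,k})$ is asymptotically normal with mean zero.*

The estimator does not use $s$, and $G$ need not have a density.

**Remark 1.** Suppose $v(x)=\sum_{m=0}^q\beta_mx^m$. The quadratic variance function of Rocke and Durbin (2001) is an example. Then

$$\sum_{m=0}^q\beta_mM_{(m+t)e_1,0}=M_{te_1,e_d},\qquad t=0,\dots,q.$$

This system is nonsingular if $G$ has more than $q$ support points. By Theorem 3(b) and the delta method, its empirical solution is root-$N$ consistent and asymptotically normal. Three replications suffice for every degree $q$.

## 3. Lower bounds and comparisons

### 3.1. Known normal errors

We compare Theorem 3 with what can be achieved by a statistician who has more replications and knows the noise law.

**Theorem 4.** *Fix $I\ge1$, $d\ge1$ and $s>0$, and let $K$ be large enough. Suppose the genes are i.i.d. and all error coordinates are known to be independent standard normal. There is $c>0$ such that the following hold for all large $N$.*

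*(a) With suprema over the laws $\mu$ that satisfy Conditions 1 and 4,*

$$\inf_{\tilde\mu}\sup_\mu\mathrm E\,D_1(\tilde\mu,\mu)\ge c\,\delta_N,\qquad
\inf_{\tilde v}\sup_\mu\mathrm E\int(\tilde v-v)^2dG\ge c\,\delta_N^{2s}.$$

*The second bound holds even if $G$ is known and $\sigma$ is a function of $\xi$.*

*(b) There is a fixed positive function $v_0$ of Hölder smoothness $s$ with the following property. In model (2) with $\sigma^2(\cdot)=\theta v_0(\cdot)$, where $\theta\in[1,2]$ and the law $G$ on $[-1,1]$ are unknown,*

$$\inf_{\tilde\theta}\sup_{\theta,G}\mathrm E|\tilde\theta-\theta|\ge c\,(\log N\,\log\log N)^{-s}.$$

By part (a), both rates in Theorem 3 are minimax. Ignorance of the noise law, and correlation between the first two replications, cost at most a constant factor. Part (b) shows that Remark 1 does not extend to general parametric families, even those with a single parameter.

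Logarithmic rates for regression with known normal measurement error go back to Fan and Truong (1993). The bound for $D_1$ is known for normal location mixtures [Wu and Yang (2020)]; we include its short proof.

### 3.2. Two replications

**Theorem 5.** *Consider model (2) with $I=2$ and i.i.d. errors of mean zero and variance one.*

*(a) There are two specifications with the same law of $(Y_1,Y_2)$ whose variance functions are smooth and nonconstant, one nondecreasing and the other nonincreasing. In both, $\alpha$ and the errors are bounded and have densities. For some $c>0$, every $N$ and every estimator $\tilde v$, one of the two specifications gives $\mathrm E\int(\tilde v-v)^2dG\ge c$.*

*(b) There is a multiplicative specification, with $\alpha$ nondegenerate and $\sigma(\alpha)$ proportional to $\alpha$, that has the same law of $(Y_1,Y_2)$ as a specification with constant variance. In both, $\alpha$ is bounded and the errors are light-tailed with a density.*

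Duplicates therefore cannot in general reveal the direction of a variance trend. Nor can they confirm the homoscedasticity on which Kotlarski's lemma rests.

## 4. Applications

### 4.1. Validation of the variance model

Replacing a $t$-test by a $z$-test presumes that intensity explains all the variation in genewise variance. The unexplained part is

$$\omega=\mathrm E\{(\sigma^{(d)})^2-v(\xi)\}^2 .$$

Let $\hat\omega=R(\hat v,\hat\mu)$. The proof of Theorem 3 shows that $\mathrm E|\hat\omega-\omega|\le C\delta_N^{2s}$ under Conditions 1–4. The presumption can thus be checked without mistaking excess kurtosis of the errors for heterogeneity of the genes.

### 4.2. General designs

Most experiments fit one linear model per gene:

$$Y_{gi}=x_i^{\mathsf T}\beta_g+\sigma_g\varepsilon_{gi},\qquad i=1,\dots,I,$$

where the known vectors $x_i$ span $\mathbb R^p$.

**Corollary 1.** *Let the errors be i.i.d. with mean zero and variance one, independent of $(\beta,\sigma)$. Suppose $(\beta,\sigma)$ and the errors are light-tailed. If $I\ge p+2$, the law of $(Y_1,\dots,Y_I)$ determines the error law and the law of $(\beta,\sigma)$.*

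*Proof.* Relabel so that $x_1,\dots,x_p$ are linearly independent. Solving the first $p$ equations gives $\tilde\beta=\beta+\sigma\eta$, where $\eta$ is a known linear function of $\varepsilon_1,\dots,\varepsilon_p$. Put

$$W_1=x_I^{\mathsf T}\tilde\beta,\qquad W_2=W_1+Y_{I-1}-x_{I-1}^{\mathsf T}\tilde\beta,\qquad W_3=Y_I .$$

This triple satisfies (4), (A1) and (A2), with $\alpha=x_I^{\mathsf T}\beta$ and $\zeta=|\varepsilon_{I-1}-x_{I-1}^{\mathsf T}\eta|$. Theorem 1 determines the law of $\varepsilon_I$, and hence that of $(\eta,\zeta)$.

Now $\mathrm E[\tilde\beta^jS^k]$ equals $\mathrm E[\beta^j\sigma^k]\,\mathrm E\zeta^k$ plus a known linear combination of moments of $(\beta,\sigma)$ having lower degree in $\beta$. Induction on $|j|$ gives all moments of $(\beta,\sigma)$, and hence its law. ∎

### 4.3. A single array

If all replications share a noise component, (A2) fails, and in general that component can be absorbed into $\alpha_g$. A monotone variance function prevents this.

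**Corollary 2.** *In model (2), let $I=3$ and $\varepsilon_i=\sqrt\rho\,u_0+\sqrt{1-\rho}\,u_i$, with $0\le\rho<1$. Suppose $\alpha,u_0,\dots,u_3$ are independent and light-tailed, and each $u_i$ has mean zero and variance one. If $\sigma(\cdot)$ is bounded and strictly monotone, the law of $(Y_1,Y_2,Y_3)$ determines $\rho$ and the law of $(\alpha,\sigma(\alpha))$.*

*Proof.* Write $Y_i=A+Bu_i$, with $A=\alpha+\sqrt\rho\,\sigma(\alpha)u_0$ and $B=\sqrt{1-\rho}\,\sigma(\alpha)$. Theorem 1 determines the law of $(A,B)$. Since $B$ determines $\alpha$, we have $\mathrm E[A\mid B]=\alpha$ and $\operatorname{var}(A\mid B)=B^2\rho/(1-\rho)$. ∎

## 5. Summary

A variance function of a latent intensity can be estimated without specifying the noise law. Three replications suffice, two of which may be arbitrarily dependent, and two replications do not. Polynomial variance functions are estimable at the root-$N$ rate. For smooth ones the optimal rate is $(\log\log N/\log N)^s$, whether or not the noise law is known.

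This rate is very slow, so the low-degree estimators of Remark 1 are the natural candidates for practice. We have not studied their finite-sample behavior. The examples in Theorem 5 use skewed errors and a disconnected support for $\alpha$. We do not know whether duplicates suffice in model (2) when either feature is excluded.

## Appendix

The rates in Theorem 3(a) use the following conditions, in which $K\ge2$ is known.

1. $(\alpha_g,\sigma_g)\in\Theta$ for all $g$.
2. $\mathrm E\exp(|\varepsilon_{gi}^{(l)}|/K)\le K$ for all $g$, all $l$ and $i\le3$.
3. $\mathrm E\min_l\zeta^{(l)}\ge1/K$.
4. The function $v$ has a version on $[-K,K]$ whose Hölder norm of order $s$ is at most $K$. That is, with $m=\lceil s\rceil-1$, the derivatives of orders $0,\dots,m$ and the $(s-m)$-Hölder constant of the $m$th derivative are bounded by $K$.

A light-tailed law is determined by its moments. If some coordinates are nonnegative, only their even powers are needed: attach independent random signs to those coordinates and apply the same fact.

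**Proof of Lemma 1.** Set $c_{0,k}=1$, and define the other coefficients recursively by

$$\sum_{r\le m}\binom mr c_{r,k}\,\mathrm E[\varepsilon_1^{m-r}\zeta^{2k+r}]=0,\qquad m\ne0 .$$

This is possible because the coefficient of $c_{m,k}$ is $\mathrm E\zeta^{2k+m}$, which is positive by (A1). Substitute $W_1=\alpha+\sigma\varepsilon_1$ and $S=\sigma\zeta$ in (5). Since $\binom jr\binom{j-r}{m-r}=\binom jm\binom mr$,

$$H_{j,k}=\sum_{m\le j}\binom jm\alpha^{j-m}\sigma^{2k+m}\sum_{r\le m}\binom mr c_{r,k}\,\varepsilon_1^{m-r}\zeta^{2k+r}.$$

Only the term $m=0$ survives conditional expectation given $(\alpha,\sigma)$. This proves (6).

By (A2) and (6),

$$\mathrm E[W_3^{(l)}H_{j-e_l,k}]=\mathrm E[\alpha^{(l)}H_{j-e_l,k}]=\mathrm EH_{j,k},$$

which is (7). Equation $j$ of (7) involves only the $c_{r,k}$ with $r\le j$, and $c_{j,k}$ has coefficient $\mathrm ES^{2k+j}>0$. The solution is therefore unique. ∎

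**Proof of Theorem 1.** By (6), $\mathrm EH_{j,k}=M_{j,k}\mathrm E\zeta^{2k}$, and in particular $\mathrm ES^{2k}=M_{0,k}\mathrm E\zeta^{2k}$. By (A1) and (A2),

$$\mathrm E[(W_3^{(l)})^2S^{2k}]=(M_{2e_l,k}+M_{0,k+e_l})\,\mathrm E\zeta^{2k}.$$

These identities give (8). Hence all the $M_{j,k}$ are determined, and so is $\mu$ if it is light-tailed.

For the last claim, expand $\mathrm E[W_1^jW_2^kW_3^r]$. It equals $\mathrm E\sigma^{j+k+r}\,\mathrm E[\varepsilon_1^j\varepsilon_2^k\varepsilon_3^r]$ plus error moments of lower degree, with coefficients known from $\mu$. Induction on the degree determines all error moments. ∎

**Proof of Theorem 2.** Take two specifications in the same class with the same law of $(W_1,W_2,W_3)$, and mark the second by a tilde. In this proof $0^z=0$ for all complex $z$.

*The law of $\sigma$.* Let $m(z)=\mathrm E\sigma^z$ and $h(z)=\mathrm E\zeta^z$. Both are continuous on $0\le\operatorname{Re}z\le2$, analytic inside, and not identically zero. Their zeros are therefore nowhere dense on every vertical line of the strip. On the two boundary lines this follows from the reflection principle.

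For purely imaginary $z$, independence gives

$$\begin{aligned}
\mathrm E[(W_1-W_3)S^z]&=m(z+1)\,\mathrm E[\varepsilon_1\zeta^z],\\
\mathrm E[W_3S^{z+1}]&=\mathrm E[\alpha\sigma^{z+1}]\,h(z+1),\\
\mathrm E[W_3(W_3-W_1)S^z]&=m(z+2)h(z)-\mathrm E[\alpha\sigma^{z+1}]\,\mathrm E[\varepsilon_1\zeta^z].
\end{aligned}$$

Since $\mathrm ES^{z+1}=m(z+1)h(z+1)$, on a dense subset of the imaginary axis

$$m(z+2)h(z)=\mathrm E[W_3(W_3-W_1)S^z]+\frac{\mathrm E[(W_1-W_3)S^z]\;\mathrm E[W_3S^{z+1}]}{\mathrm ES^{z+1}} .$$

Thus $m(z+2)h(z)$ is the same for both specifications. So are $m(z)h(z)=\mathrm ES^z$ and $m(z+2)h(z+2)=\mathrm ES^{z+2}$. Taking ratios and using continuity, we obtain on the whole axis

$$m(z+2)\tilde m(z)=\tilde m(z+2)m(z),\qquad h(z+2)\tilde h(z)=\tilde h(z+2)h(z). \tag{9}$$

In class (a), the second identity extends analytically to $\operatorname{Re}z\ge0$. As $h(0)=\mathrm P(S>0)=\tilde h(0)>0$, induction gives $h(2k)=\tilde h(2k)$ for all integers $k\ge0$. Hence $\zeta$ and $\tilde\zeta$ have the same law, and so $m=\tilde m$ on the imaginary axis.

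In class (b), the first identity extends to $\operatorname{Re}z\ge0$ and gives $m(2k)=\tilde m(2k)$. In class (c), it extends to $\operatorname{Re}z\le0$ and gives $m(-2k)=\tilde m(-2k)$. In all three classes, $\sigma$ and $\tilde\sigma$ therefore have the same law.

*The error laws.* Let $L=(\varepsilon_1-\varepsilon_3,\varepsilon_2-\varepsilon_3)$, so that $\sigma L$ is observed. For bounded measurable $f$ and real $t$,

$$\mathrm E\big[\|\sigma L\|^{it}f(L/\|L\|);\,L\ne0\big]=m(it)\,\mathrm E\big[\|L\|^{it}f(L/\|L\|);\,L\ne0\big].$$

Since $m(it)\ne0$ on a dense set, this determines the law of $L$. Its characteristic function is $\Phi(u,w)=\phi_1(u)\phi_2(w)\phi_3(-u-w)$, where $\phi_i$ is that of $\varepsilon_i$. We now use Kotlarski's argument. Where $\Phi(u,0)\neq0$,

$$\partial_w\Phi(u,0)/\Phi(u,0)=-\phi_3'(-u)/\phi_3(-u).$$

This determines $\phi_3$, and then $\phi_1$ and $\phi_2$, on any symmetric interval free of zeros. In classes (b) and (c) that interval is $\mathbb R$. In class (a), a neighborhood of zero suffices by analyticity.

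*The joint law.* Let $\lambda=\mu-\tilde\mu$, and let $\lambda_j(db)=\int_a a^j\lambda(da,db)$. The function $\psi_t(x)=\mathrm E[e^{ix\varepsilon_1}\zeta^{it}]$ is common to both specifications. Comparing the values of $\mathrm E[e^{iuW_1}S^{it}]$ gives

$$\int e^{iua}\,b^{it}\,\psi_t(ub)\,\lambda(da,db)=0\qquad\text{for all real }u,t.$$

Let $j\ge0$ and suppose that $\lambda_r=0$ for all $r<j$. We may then subtract from $e^{iua}$ its Taylor terms of degree less than $j$. Divide by $u^j$ and let $u\to0$. The integrand is dominated by $|a|^j/j!$, so

$$h(it)\int b^{it}\lambda_j(db)=0 .$$

Hence $\lambda_j=0$, and by induction this holds for all $j$. For bounded measurable $f$, the function $u\mapsto\int e^{iua}f(b)\,d\lambda$ is analytic in a strip around the real line, and all its derivatives vanish at zero. It is therefore identically zero, so $\lambda=0$. ∎

The rate in Theorem 3 depends on showing that the recursion amplifies errors by at most $n^{Cn}$. Let $\Delta$ be the largest absolute difference between an average over genes and its expectation, taken over all monomials of degree at most $3n$ in the coordinates of $(W_1,W_3,S)$.

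**Lemma 2.** *Assume (A1), (A2) and Conditions 1–3. There are $C_1$ and $n_0$, depending only on $K$ and $d$, such that for $n\ge n_0$ we have $\mathrm E\Delta^2\le n^{C_1n}/N$, and*

$$\max_{|j|,|k|\le n}|\hat M_{j,k}-M_{j,k}|\le n^{C_1n}\Delta\qquad\text{whenever }\Delta\le n^{-C_1n}.$$

*Proof.* Below, $C$ depends only on $K$ and $d$ and may change from line to line. Let $V$ be the largest absolute coordinate of $W_1,W_2,W_3$. Conditions 1 and 2 give $\mathrm Ee^{V/K^2}\le C$, so $\mathrm EV^q\le(Cq)^q$ for $q\ge1$. There are at most $(3n+1)^{3d}$ monomials, and each average has variance at most $n^{Cn}/N$. This proves the first claim.

Fix $k$ with $|k|\le n$. Write (7) for $|j|\le n$, together with $c_{0,k}=1$, as $Tc=T_{00}\mathbf e$, where $\mathbf e$ is the unit vector with index $0$. The matrix $T$ is triangular, with $T_{rr}=\mathrm ES^{2k+r}$. For $r\le j$, $j\ne0$ and $l=l(j)$,

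$$T_{jr}=\mathrm E\Big[\Big\{\binom jrW_1^{j-r}-\binom{j-e_l}{r}W_3^{(l)}W_1^{j-e_l-r}\Big\}S^{2k+r}\Big],$$

where the second term is absent unless $r\le j-e_l$. Conditions 1 and 3 and Jensen's inequality give

$$T_{rr}\ge\big(\mathrm E\min_lS^{(l)}\big)^{|2k+r|}\ge K^{-6n}. \tag{10}$$

Let $q=|j-r|\ge1$. Both binomial coefficients are at most $n^q$. Splitting the expectation at $V=n^2$ gives

$$|T_{jr}|\le2n^q\,\mathrm E[V^qS^{2k+r}]\le2n^q\big\{n^{2q}T_{rr}+\mathrm E[(2V)^{3n};V>n^2]\big\}.$$

By the Cauchy–Schwarz inequality, the last expectation is at most $n^{Cn}e^{-n^2/(2K^2)}$. For large $n$ this is below $K^{-6n}$. Using (10), for $n\ge n_0$,

$$|T_{jr}|\le4n^{3q}T_{rr}\le n^{4|j-r|}T_{rr}. \tag{11}$$

Write $T=(\mathrm{Id}+L)\Lambda$, where $\Lambda$ is the diagonal of $T$. The $(j,r)$ entry of $(\mathrm{Id}+L)^{-1}=\sum_{p\ge0}(-L)^p$ is a sum over strictly increasing chains from $r$ to $j$. By (11), each chain contributes at most $n^{4|j-r|}$ in absolute value. Each chain lies on a monotone lattice path, so there are at most $(2d)^{|j-r|}$ chains. The order of $T$ is at most $(n+1)^d$. Together with (10), this gives $\|T^{-1}\|_\infty\le n^{Cn}$ and $\|c\|_\infty\le n^{Cn}$.

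The empirical matrix satisfies $\|\hat T-T\|_\infty\le n^{Cn}\Delta$. If $\Delta\le n^{-C_1n}$ with $C_1$ large, then $\|\hat T^{-1}\|_\infty\le2\|T^{-1}\|_\infty$. The identity

$$\hat c-c=\hat T^{-1}\{(\hat T_{00}-T_{00})\mathbf e-(\hat T-T)c\}$$

then gives $\|\hat c-c\|_\infty\le n^{Cn}\Delta$. By (10), each of the two ratios in (8) is consequently estimated with error at most $n^{Cn}\Delta\le1$.

The true ratios are $M_{j,k}/M_{0,k}$ and $M_{0,k+e_l}/M_{0,k}$. They are bounded in absolute value by $K^n$ and $K^2$ respectively. Each $\hat M_{j,k}$ is a product of one estimated ratio of the first kind and at most $n$ of the second. Its error is therefore at most

$$(n+1)(K^n+1)(K^2+1)^n\,n^{Cn}\Delta .$$

Enlarging $C_1$ completes the proof. ∎

We also need two standard facts about a fixed nondegenerate box; see Timan (1963).

* *Jackson's theorem.* A 1-Lipschitz function can be approximated uniformly within $C/n$ by a polynomial of total degree at most $n$. On an interval, a function whose Hölder norm of order $s$ is at most one can be approximated within $C_sn^{-s}$.
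* If a polynomial has degree at most $n$ in each variable and is bounded by one on the box, the absolute values of its coefficients sum to at most $C^n$. This follows by expanding it in products of Chebyshev polynomials.

**Proof of Theorem 3.** (a) Take $\gamma=1/(12C_1)$, so that $n^{C_1n}\le N^{1/12}$ for large $N$. By Lemma 2 and Markov's inequality, the event $\mathcal E=\{\Delta\le N^{-1/3}\}$ has probability at least $1-N^{-1/4}$. On $\mathcal E$, every $\hat M_{j,k}$ with $|j|,|k|\le n$ is within $N^{-1/4}$ of $M_{j,k}$. Since $\mu$ is a candidate in Step 3, the corresponding moments of $\hat\mu$ and $\mu$ differ by at most $2N^{-1/4}$.

Let $P(a,b^2)$ be a polynomial of total degree at most $n$ in $a$ and at most $n$ in $b^2$, bounded on $\Theta$ by a fixed constant. On $\mathcal E$, for large $N$,

$$\Big|\int P\,d(\hat\mu-\mu)\Big|\le C^nN^{-1/4}\le N^{-1/5}. \tag{12}$$

A 1-Lipschitz function of $(a,b)\in\Theta$ is a $C$-Lipschitz function of $(a,b^2)$, and it is bounded by $C$ after subtracting a constant. Kantorovich duality, Jackson's theorem and (12) give $D_1(\hat\mu,\mu)\le C/n+N^{-1/5}$ on $\mathcal E$.

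By the definition of $v$ as a conditional expectation,

$$R(p,\mu)=\omega+\int(p-v)^2dG .$$

By (12), $|R(p,\hat\mu)-R(p,\mu)|\le N^{-1/5}$ on $\mathcal E$ for every candidate $p$ in Step 4. Under Condition 4 and for large $N$, Jackson's theorem provides a candidate within $Cn^{-s}$ of $v$. Hence, on $\mathcal E$,

$$\int(\hat v-v)^2dG\le Cn^{-2s}+2N^{-1/5},\qquad|\hat\omega-\omega|\le Cn^{-2s}+N^{-1/5}.$$

All three losses are bounded, so the complement of $\mathcal E$ contributes at most $CN^{-1/4}$ to their expectations.

(b) For fixed $(j,k)$, the estimator $\hat M_{j,k}$ is a rational function of finitely many averages. Its denominators are nonzero at the expected values, where it equals $M_{j,k}$. The central limit theorem and the delta method apply. ∎

**Proof of Theorem 4.** Let $p_{a,w}$ be the density of the data for one gene when $\alpha=(a,0,\dots,0)$ and every coordinate of $\sigma$ equals $\sqrt w$. Let $k$ be a positive integer, $\mathrm{He}_k$ the Hermite polynomial and $Z$ a standard normal variable. For $w\ge1/2$,

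$$\|\partial_a^kp_{a,w}\|_1=(I/w)^{k/2}\,\mathrm E|\mathrm{He}_k(Z)|\le(I/w)^{k/2}\sqrt{k!}\le(2Ik)^{k/2}.$$

For a step $0<\ell\le1/k$, define

$$\Gamma_{u,w}=2^{-k}\sum_{t=0}^k(-1)^t\binom kt\,p_{u+t\ell,\,w}.$$

A $k$th finite difference is an integral of the $k$th derivative over $[0,\ell]^k$. Therefore

$$\|\Gamma_{u,w}\|_1\le(\ell/2)^k(2Ik)^{k/2}\le\{I/(2k)\}^{k/2}. \tag{13}$$

If $k\ge3/\delta_N$, the right side is $o(1/N)$. In each construction below, the two one-gene densities differ by at most twice this quantity in $L^1$. The total variation distance between the $N$-gene laws then tends to zero. By Le Cam's two-point argument, the risk is bounded below by a constant times the separation of the two targets, measured in the loss.

(a) Take $k=\lceil3/\delta_N\rceil$ and $\ell=1/k$, and let $J$ be binomial with parameters $k$ and $1/2$.

For the first bound, let $w=1$ and $\xi=J/k$, with $J$ conditioned to be even under one hypothesis and odd under the other. The densities differ by $2\Gamma_{0,1}$. The two laws of $(\alpha,\sigma)$ are at Wasserstein distance at least $1/k$.

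For the second bound, let $\xi=U+J/k$ under both hypotheses, with $U$ uniform on $[-1,0]$ and independent of $J$. Let $w=v_\pm(\xi)$, where

$$v_\pm(x)=1\pm A\cos(\pi kx),\qquad A=(\pi k)^{-s}/2 .$$

These functions satisfy Condition 4. With $A_U=A\cos(\pi kU)$ we have $v_\pm(\xi)=1\pm(-1)^JA_U$. The two densities therefore differ by $\mathrm E[\Gamma_{U,1+A_U}-\Gamma_{U,1-A_U}]$, while $\int(v_+-v_-)^2dG=2A^2$.

(b) Choose disjoint intervals in $[-1,1]$ of lengths $m^{-2}$, $m\ge1$. Divide the $m$th interval by points $x_{m,0}<\dots<x_{m,2^m}$ with spacing $\ell_m=m^{-2}2^{-m}$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Put

$$v_0(x)=1+\sum_{m\ge1}\ell_m^s\sum_{t\text{ odd}}\chi\{(x-x_{m,t})/\ell_m\}.$$

The bumps have uniformly bounded Hölder norms, and their supports have disjoint interiors. Hence $v_0$ has Hölder smoothness $s$.

Let $k=2^m$ be the least power of two not below $3/\delta_N$, and let $\alpha=x_{m,J}$ with $J$ binomial as before. Under one hypothesis, $J$ is conditioned to be even and $\theta=1+\ell_m^s$. Under the other, $J$ is conditioned to be odd and $\theta=1$. In both cases every gene has variance $w=1+\ell_m^s$. The densities thus differ by $2\Gamma_{x_{m,0},w}$, with step $\ell_m\le1/k$. Finally, $\ell_m\ge c/(\log N\log\log N)$. ∎

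**Proof of Theorem 5.** For densities $f_0,f_1$, write $f_t=(1-t)f_0+tf_1$. If two observations are i.i.d. from $f_T$ given $T$, their joint density depends on the law of $T$ only through $\mathrm ET$ and $\mathrm ET^2$. This device is standard for mixtures with grouped samples [see Vandermeulen and Scott (2019)]. What we need is a line of densities that meets two location–scale families twice each.

(a) Let $q=(\sqrt5-1)/2$, so that $q^2=1-q$. Let $f_0$ be the triangular density on $[0,q]$ with mode $q^2$. Let $f_1$ be the triangular density on $[q^2,1]$ with mode $q$. Both have height $2/q$.

The density $f_q$ is piecewise linear, with values $0,2q,2,0$ at the knots $0,q^2,q,1$. It is therefore the triangular density on $[0,1]$ with mode $q$. It has mean $1/(3q)$ and standard deviation $q/3$. If $V$ has density $f_q$, then $qV$ has density $f_0$. Also, the reflection $y\mapsto1-y$ carries $f_t$ to $f_{1-t}$.

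Take the following independent variables: $V_1,V_2$ with density $f_q$; $U$ uniform on $[-1/12,1/12]$; and $B\in\{q,1\}$ with $\mathrm P(B=1)=1/(2q)$. Put

$$Y_i=BV_i-\tfrac12+U,\qquad i=1,2 .$$

Given $B$, the variables $BV_i$ have density $f_T$ with $T=q\mathbf 1\{B=1\}$. Since $\mathrm ET=1/2$, the variables $T$ and $1-T$ have the same first two moments. Thus $(BV_1,BV_2)$ has the law of $(1-BV_1,1-BV_2)$, and so $(Y_1,Y_2)$ has the law of $(-Y_1,-Y_2)$.

The pair $(Y_1,Y_2)$ follows (4) with the standardized $V_i$ as errors and with

$$\alpha=B/(3q)-\tfrac12+U,\qquad\sigma=Bq/3 .$$

Let $\kappa=1/(3q)-1/2$, which lies in $(0,1/6)$. If $B=q$, then $\alpha$ is uniform on $[-1/4,-1/12]$. If $B=1$, it is uniform on $[\kappa-1/12,\kappa+1/12]$. These intervals are disjoint. Hence $\sigma^2=v(\alpha)$ for a smooth nondecreasing $v$ equal to $q^4/9$ on the first interval and $q^2/9$ on the second.

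The pair $(-Y_1,-Y_2)$ follows model (2) with latent mean $-\alpha$ and the nonincreasing variance function $v(-x)$. On $[1/12,1/12+\kappa]$ both latent densities exceed one, and the two variance functions differ by $q^3/9$. For any estimate, the two losses therefore sum to at least $\kappa(q^3/9)^2/2$. The data have the same law under both specifications, so the risk bound follows.

(b) Let $\eta_0,\eta_1,\dots$ be i.i.d. with probability generating function

$$\frac{1+z}{3-z}=\frac{1+z}{2}\cdot\frac{2}{3-z},$$

and let $V=\sum_{k\ge0}2^{-k}\eta_k$. Each $\eta_k$ is a fair Bernoulli variable plus an independent geometric variable. The Bernoulli parts contribute a uniform variable on $[0,2]$, so $V$ has a density $f_0$. By convexity, $\mathrm Ee^{cV}\le\mathrm Ee^{2c\eta_0}$, which is finite for small $c>0$.

Let $f_1$ be the density of $V/2$. The characteristic function of $V$ satisfies $(3-e^{it})\phi(t)=(1+e^{it})\phi(t/2)$, that is,

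$$\tfrac32\phi(t)-\tfrac12\phi(t/2)=e^{it}\big\{\tfrac12\phi(t)+\tfrac12\phi(t/2)\big\}.$$

Thus $f_{-1/2}$ is the density $f_{1/2}$ translated by one.

If $T$ equals $1$ with probability $1/4$ and $0$ otherwise, we obtain a multiplicative specification with $\alpha\in\{1,2\}$. If $T$ equals $1/2$ with probability $3/4$ and $-1/2$ otherwise, we obtain a specification with constant variance. In both cases $\mathrm ET=\mathrm ET^2=1/4$, so the laws of $(Y_1,Y_2)$ agree. ∎
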